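# The Cost of Noise in Learning Linear Second-Order RNN: Optimal Rates for Hankel Tensor Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral algorithm of Li, Precup and Rabusseau learns a linear second-order recurrent neural network (2-RNN) by recovering its Hankel tensors. With inputs of dimension $d$, it uses $d^l$ noiseless examples for the tensor of order $l$. We study how far this number can be reduced when the outputs are noisy, a question they left open. For every isotropic input distribution, and any number of states $n$ subexponential in $l$, we show that $\beta^l e^{o(l)}$ examples are necessary and sufficient to bring the test error down to the noise level. Here $1/\beta$ is the smallest fractional moment of a one-dimensional marginal of the input. For Gaussian inputs and $n=O(d)$, we determine the sample complexity at every accuracy $\varepsilon$ and noise level $\sigma$, up to a factor $\log l$. When $\varepsilon/\sigma$ is moderate, it is
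$$d\,n^2\,\sqrt l\;(1.258\ldots)^l\,(\sigma/\varepsilon)^{0.866\ldots}.$$
Low rank least squares attains these rates. Lastly, we find the exact exponent for adaptive membership queries when $n>l$, and show that inputs drawn uniformly from a sphere already achieve it.

## 1 Introduction

Models of sequential data are nearly always trained on noisy observations, while their guarantees are often proved for exact ones. Linear 2-RNN are a case in point. Li, Precup and Rabusseau (2020), hereafter LPR, showed that these networks extend weighted finite automata (WFA) to continuous inputs. They also showed that, under a rank condition, a network can be reconstructed from three of its Hankel tensors. Each training sequence of length $l$ gives one rank-one measurement of the Hankel tensor of order $l$, and $d^l$ noiseless Gaussian examples determine this tensor.

A network with $n$ states has only $O(dn^2)$ parameters, so one expects to do much better than $d^l$. LPR observed experimentally that exploiting the low tensor train (TT) rank of the Hankel tensors helps, particularly with noise. They left two problems open: to give learning guarantees for noisy outputs, and to find the optimal rate for recovering low TT rank Hankel tensors from rank-one measurements.

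In this work, we show that *the optimal sample size is exponential in the length, and we compute the base exactly*. A multilinear function of many independent inputs can carry nearly all of its variance on rare sequences. Exact outputs reveal the function even where it is tiny, but noisy outputs do not. The main task is to find how well a tensor can hide in this way. We prove that, on the exponential scale, no tensor hides better than one of rank one, whatever the input distribution.

**Summary of contributions.** We prove an *anti-concentration inequality with the optimal exponential rate for all multilinear forms*, assuming only second moments (Section 3). We give a *noisy learning guarantee for low rank least squares*, with no condition on singular values (Section 4.1). From these we obtain the *exact exponent of the sample complexity for every input distribution* (Section 4.2). For Gaussian inputs, we prove *non-asymptotic bounds which match up to a factor $\log l$* when $n=O(d)$, and we rule out any guarantee polynomial in the number of states (Section 4.3). Lastly, we determine the *exact exponent for noisy membership queries* when $n>l$ (Section 5). Our upper bounds concern the number of examples, and we make no claim about running time.

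**Related work.** Cai and Zhang (2015) obtained optimal rates for matrices under rank-one measurements. For tensor trains, Qin and Zhu (2024) give nearly matching upper and minimax bounds which are polynomial in the order. Their upper bound assumes a restricted isometry property, and our results show that its conclusion fails for rank-one measurements. Finite-sample analyses of partially observed bilinear systems use exponentially many features and a fourth-moment constant of about $3^l$ (Sattar et al., 2026). The constant $3^l$ also governs fourth-moment analyses of Gaussian Kronecker sketches (Meyer and Avron, 2023; Camaño et al., 2025).

The closest lower bounds are those of Meyer, Swartworth and Woodruff (2025). They observed that random product vectors are exponentially closer to orthogonal than unstructured ones. From this they derived exponential lower bounds for trace and norm estimation, with unspecified bases and under a conditioning assumption on the queries. We borrow their random product tensor in Theorem 4. Their $2^l$ bound for zero testing with sign vectors corresponds to the endpoint $p\to0$ of our formula.

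Small-ball estimates for simple random tensors were studied by Hu and Paouris (2024). The Gaussian case of our inequality is an elementary analogue of the extremality of coherent states (Lieb and Solovej, 2014). Our analysis of least squares follows the small-ball method of Mendelson (2015), and applies VC dimension to blocks of examples as in Depersin (2020). To our knowledge, the optimal base for noisy recovery was not previously known, even for Gaussian inputs.

## 2 Preliminaries

In this section, we define the model and the estimation problem, and recall the tools we need. We write $[k]=\{1,\dots,k\}$, and use $\|\cdot\|$ for both the Euclidean and the Frobenius norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants which may change from line to line. We write $A\asymp B$ when $cB\le A\le CB$.

### 2.1 Linear 2-RNN and Hankel Tensors

A linear 2-RNN with $n$ states and scalar output consists of $\alpha,\omega\in\mathbb R^n$ and matrices $A^1,\dots,A^d\in\mathbb R^{n\times n}$. It computes
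$$f(x_1,\dots,x_l)=\alpha^\top A(x_1)\cdots A(x_l)\,\omega,\qquad A(x)=\sum_{j=1}^d (x)_j A^j .$$
On one-hot inputs, this is the WFA with the same parameters.

We identify a tensor $T\in(\mathbb R^d)^{\otimes l}$ with the multilinear form
$$T(X)=\langle T,x_1\otimes\cdots\otimes x_l\rangle,\qquad X=(x_1,\dots,x_l).$$
The *Hankel tensor* of order $l$ is the restriction of $f$ to sequences of length $l$. It has TT rank at most $n$. We denote by $\mathcal H$ the set of all such tensors for given $n$, $d$ and $l\ge2$, and we set
$$\mathcal D=\{H-H':H,H'\in\mathcal H\},\qquad V=dn^2\log l .$$

### 2.2 Noisy Rank-One Measurements

Let $\mu$ be an *isotropic* distribution on $\mathbb R^d$, meaning that $\mathbb E\,xx^\top=I$. Any distribution with an invertible second moment matrix can be made isotropic by a linear change of inputs, which preserves $\mathcal H$. The learner observes
$$(X_i,y_i),\qquad y_i=H(X_i)+\sigma\xi_i,\qquad i\in[N].$$
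Here $H\in\mathcal H$, all input vectors are drawn independently from $\mu$, and the $\xi_i$ are independent standard Gaussians.

By isotropy, $\mathbb E\,T(X)^2=\|T\|^2$. Thus $\|\hat H-H\|^2$ is the mean squared test error of an estimate $\hat H$.

**Definition 1.** The *sample complexity* $N^\star(\varepsilon)$ is the least $N$ for which some learner satisfies $\|\hat H-H\|\le\varepsilon$ with probability at least $2/3$, for every $H\in\mathcal H$.

### 2.3 VC Dimension

We use two standard facts.

**(F1)** Suppose that $q(w,\cdot)$ is a polynomial of degree at most $m$ on $\mathbb R^P$ for each $w$. Then the sets $\{w:q(w,z)\ge0\}$, for $z\in\mathbb R^P$, have VC dimension at most $2P\log_2(12m)$ (Anthony and Bartlett, 1999, Theorem 8.3).

**(F2)** Consider a class of sets of VC dimension at most $v$, under any probability measure. Its $L^2$ covering number at radius $\eta<1$ is at most $(2/\eta)^{Cv}$. On $m$ independent points, the expected largest difference between frequency and probability is at most $C\sqrt{v/m}$ (Vershynin, 2018, Section 8.3).

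The entries of a tensor $T\in\mathcal D$ are polynomials of degree $l+2$ in $2(dn^2+2n)$ parameters. By (F1), any class of sets indexed by $T\in\mathcal D$ and defined by one inequality of degree at most two in $T$ has VC dimension at most $CV$.

## 3 Multilinear Forms and Fractional Moments

In this section, we study the quantity
$$h(T)=\mathbb E\min\{1,T(X)^2\}.$$
It measures how visible $T$ is in one example with unit noise. A small output contributes its square, while a large output cannot do more than reveal that $T$ is present. Our goal is to minimize $h(T)$ over tensors of a given norm. No rank assumption is made here.

### 3.1 Reduction to a Single Input

Contracting a tensor with one input vector multiplies its squared norm by an average of squared marginals of that vector. Concavity lets us treat these marginals one at a time.

**Lemma 1.** *Let $\phi_0,\dots,\phi_l:[0,\infty)\to[0,\infty)$ be concave. Suppose that, for $x\sim\mu$,*
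$$\mathbb E\,\phi_{k-1}\big(s\langle u,x\rangle^2\big)\ge\phi_k(s)$$
*for all $k\in[l]$, all $s\ge0$ and all unit vectors $u$. Then $\mathbb E\,\phi_0(T(X)^2)\ge\phi_l(\|T\|^2)$ for every tensor $T$ of order $l$.*

*Proof.* We use induction on $l$, the case $l=0$ being trivial. Let $s=\|T\|^2$. The squared norm of $T(x_1,\cdot,\dots,\cdot)$ is a positive semidefinite quadratic form in $x_1$ with trace $s$. It therefore equals $s\sum_j w_j\langle u_j,x_1\rangle^2$ for some unit vectors $u_j$ and some probability vector $w$. The induction hypothesis, applied conditionally on $x_1$, and Jensen's inequality give
$$\mathbb E\,\phi_0(T(X)^2)\ge\mathbb E\,\phi_{l-1}\Big(s\sum_jw_j\langle u_j,x_1\rangle^2\Big)\ge\sum_jw_j\,\mathbb E\,\phi_{l-1}\big(s\langle u_j,x_1\rangle^2\big)\ge\phi_l(s).\qquad\square$$

### 3.2 The Least Visible Tensors

For independent standard Gaussians $g_1,g_2,\dots$, define
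$$\Psi_l(t)=\mathbb E\min\{1,t^2g_1^2\cdots g_l^2\},\qquad \Psi_0(t)=\min\{1,t^2\}.$$
For a general isotropic $\mu$ and $a>0$, define
$$\theta(a)=\inf_{0<p\le2}\ \inf_{\|u\|=1}\ \mathbb E\,|a\langle u,x\rangle|^p\ \le 1. \tag{1}$$

All marginals of a Gaussian vector have the same law, so Lemma 1 solves the Gaussian problem exactly. For other distributions the marginals differ, and a tensor of high rank can choose its next direction as a function of the earlier inputs. The following theorem shows that this freedom gains nothing in the exponent.

**Theorem 1.**

*(a) If $\mu$ is the standard Gaussian, then $h(T)\ge\Psi_l(\|T\|)$ for every tensor $T$ of order $l$, with equality when $T$ has rank one.*

*(b) For every isotropic $\mu$ and $a>0$, we have $\theta(a)>0$. For every $\eta\in(0,1)$, there is $c_0=c_0(\mu,a,\eta)>0$ such that, for all $l$,*
$$c_0\,\big((1-\eta)\,\theta(a)\big)^l\ \le\ \inf_{\|T\|\ge a^l}h(T)\ \le\ \theta(a)^l .$$

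*Proof.* (a) The functions $\phi_k(s)=\Psi_k(\sqrt s)$ are averages of concave functions, and they satisfy the hypothesis of Lemma 1 with equality. If $T$ has rank one, then $T(X)$ has the law of $\|T\|g_1\cdots g_l$.

(b) For the upper bound, take $T=a^lu^{\otimes l}$ and use $\min\{1,z^2\}\le|z|^p$ for $0<p\le2$.

For the lower bound, we replace $\min\{1,s\}$ by a function which is locally close to a power of $s$ at every scale. For $\lambda>0$, let
$$\phi(s)=s\,(1+s^\lambda)^{-1/\lambda}\le\min\{1,s\}.$$
Its derivative is $(1+s^\lambda)^{-1-1/\lambda}$, so $\phi$ is increasing and concave. For $q\in[0,1]$, define
$$M_\lambda(q,y)=\big(1-q+qy^{-\lambda}\big)^{-1/\lambda}\quad\text{for }y>0,\qquad M_\lambda(q,0)=0 .$$
A direct computation gives, for $s>0$ and $y\ge0$,
$$\phi(sy)=\phi(s)\,M_\lambda(q,y)\qquad\text{with }q=1/(1+s^\lambda). \tag{2}$$

The function $M_\lambda$ is nonnegative and lower semicontinuous. By Fatou's lemma,
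$$F_\lambda(q,u)=\mathbb E\,M_\lambda\big(q,a^2\langle u,x\rangle^2\big)$$
is lower semicontinuous on the compact set $K=[0,1]\times\{u:\|u\|=1\}$.

For $y>0$, $M_\lambda(q,y)$ is a weighted power mean of $1$ and $y$ with exponent $-\lambda$. It therefore increases to $y^q$ as $\lambda\downarrow0$. By monotone convergence, $F_\lambda$ increases to
$$F(q,u)=\mathbb E\big[\,|a\langle u,x\rangle|^{2q}\,\mathbf 1\{\langle u,x\rangle\ne0\}\big].$$
This function is lower semicontinuous, being a supremum of such functions, and it is positive by isotropy. Its minimum on $K$ is thus positive. Dominated convergence gives $F(0,u)=\lim_{q\downarrow0}F(q,u)$, so this minimum equals $\theta(a)$.

Let $\rho=(1-\eta)\theta(a)$. The open sets $\{F_\lambda>\rho\}$ increase as $\lambda\downarrow0$ and cover $K$. By compactness, one of them equals $K$. Fix such a $\lambda$. By (2),
$$\mathbb E\,\phi\big(s\,a^2\langle u,x\rangle^2\big)\ge\rho\,\phi(s)$$
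for all $s\ge0$ and all unit vectors $u$. Hence Lemma 1 applies to $\phi_k(s)=\rho^k\phi(s/a^{2k})$. For $\|T\|\ge a^l$, it gives
$$h(T)\ge\mathbb E\,\phi(T(X)^2)\ge\rho^l\phi(1)=2^{-1/\lambda}\rho^l.\qquad\square$$

## 4 Recovering Hankel Tensors from Random Inputs

In this section, we turn Theorem 1 into matching bounds on the sample complexity. We first show that least squares makes the error nearly invisible, and then that no learner can detect an invisible tensor.

### 4.1 Low Rank Least Squares

We need a covering bound which does not depend on the ambient dimension.

**Lemma 2.** *Let $\Phi$ be a linear map from tensors to a Euclidean space, and let $0<\eta\le1$. The set of unit vectors in $\Phi(\mathcal D)$ contains an $\eta$-net of size at most $(2/\eta)^{CV}$.*

*Proof.* The half-spaces $\{w:\langle w,\Phi T\rangle\ge0\}$, for $T\in\mathcal D$, have VC dimension at most $CV$. Under the standard Gaussian measure, two half-spaces through the origin differ on a set of measure $1/\pi$ times the angle between their normals. An $\eta$-separated set of unit vectors thus gives half-spaces which are $\sqrt{\eta/\pi}$-separated in $L^2$. By (F2), such a set has at most $(2/\eta)^{CV}$ elements. A maximal one is an $\eta$-net. $\square$

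Let $\mathcal L(T)=\sum_i(y_i-T(X_i))^2$. We call $\hat H\in\mathcal H$ a *least-squares fit* if $\mathcal L(\hat H)\le\mathcal L(H)+\sigma^2$. In particular, any tensor in $\mathcal H$ whose loss is within $\sigma^2$ of $\inf_{\mathcal H}\mathcal L$ is a least-squares fit.

**Proposition 1.** *Let $X_1,\dots,X_N$ be drawn independently from any distribution $\nu$ on $(\mathbb R^d)^l$. With probability at least $1-\delta$, every least-squares fit satisfies*
$$\mathbb E_{X\sim\nu}\min\Big\{1,\frac{(\hat H(X)-H(X))^2}{\sigma^2}\Big\}\le C\,\frac{V+\log(1/\delta)}{N}.$$

*Proof.* Write $V_\delta=V+\log(1/\delta)$, $E=(\hat H-H)/\sigma\in\mathcal D$ and $\Phi T=(T(X_i))_{i\in[N]}$. In this proof, $h$ is computed under $\nu$.

We first bound the error on the training inputs. Let $W$ be the supremum of $\langle\xi,v\rangle$ over the unit vectors $v\in\Phi(\mathcal D)$, with $W=0$ if there are none. The definition of a fit gives
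$$\|\Phi E\|^2\le2\langle\xi,\Phi E\rangle+1\le2W\|\Phi E\|+1,$$
so $\|\Phi E\|^2\le4W^2+2$. Conditionally on the inputs, Lemma 2 and Dudley's entropy integral give $\mathbb EW\le C\sqrt V$. By Gaussian concentration, with probability at least $1-\delta/2$, every fit satisfies
$$\sum_iE(X_i)^2\le C_1V_\delta . \tag{3}$$

We now pass to fresh inputs. Let $m=\lceil C_2V_\delta\rceil$, where $C_2>2C_1$ is a large constant. The claim is trivial if $N<m$. Otherwise, form $m$ disjoint blocks of $B=\lfloor N/m\rfloor$ examples. Say that a block *detects* $T$ if the sum of $T(X_i)^2$ over the block is at least $1$.

Detection is a single quadratic inequality in $T$, so these events have VC dimension at most $CV$, whatever the value of $B$. By (F2) and the bounded differences inequality, the following holds with probability at least $1-\delta/2$: for every $T\in\mathcal D$, the fraction of blocks detecting $T$ is within $1/4$ of its expectation.

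Consider any $T\in\mathcal D$ with $Bh(T)\ge8$. The sum of $\min\{1,T(X_i)^2\}$ over a block has mean $Bh(T)$ and variance at most $Bh(T)$. By Chebyshev's inequality, a block fails to detect $T$ with probability at most $8/49<1/4$. On the event above, at least half of the blocks therefore detect $T$, and
$$\sum_iT(X_i)^2\ge m/2>C_1V_\delta.$$
By (3), $E$ is not such a tensor. Hence $h(E)<8/B\le16m/N$. $\square$

The proof only uses the polynomial parameterization of $\mathcal H$ and its closure under scaling. It therefore applies to least squares over *all* tensors of TT rank at most $n$, with $V$ replaced by $lV$. This is the problem that the TIHT, ALS and gradient descent methods of LPR attempt to solve.

### 4.2 The Exact Exponent

The next lemma is stated for adaptive learners, so that it also applies in Section 5. Random examples are the special case where the learner draws its queries at random.

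**Lemma 3.** *Suppose that a randomized learner adaptively chooses $X_1,\dots,X_N$ and observes the target at these inputs with independent $\mathcal N(0,\sigma^2)$ noise. Suppose that it distinguishes the targets $0$ and $f$, with error probability at most $1/3$ under each. Then*
$$w:=\mathbb E_0\sum_{i=1}^N\min\{1,f(X_i)^2/\sigma^2\}>1/8,$$
*where the expectation is taken under the target $0$.*

*Proof.* Let $f'=f\cdot\mathbf 1\{|f|\le\sigma\}$, and let $P_0,P_f,P_{f'}$ be the laws of the transcript under the three targets. The chain rule gives $\mathrm{KL}(P_0\|P_{f'})\le w/2$. By Pinsker's inequality, $P_0$ and $P_{f'}$ are within $\sqrt w/2$ in total variation.

Let $G$ be the event that $|f(X_i)|\le\sigma$ for all $i$. Then $P_0(G)\ge1-w$, and $P_f$ and $P_{f'}$ coincide on $G$. If $A$ is the event that the learner answers $0$, then
$$\tfrac13\ge P_f(A)\ge P_{f'}(A\cap G)\ge P_0(A\cap G)-\tfrac{\sqrt w}{2}\ge\tfrac23-w-\tfrac{\sqrt w}{2}.$$
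This is false when $w\le1/8$. $\square$

We can now state our main result.

**Theorem 2.** *Let $\mu$ be isotropic, $a>0$ and $\eta\in(0,1)$. There is $C_0=C_0(\mu,a,\eta)$ such that, for all $n\ge1$, $l\ge2$ and $\sigma>0$,*
$$\frac{1}{72\,\theta(a)^{l}}\ \le\ N^\star(\sigma a^l)\ \le\ \frac{C_0\,dn^2\log l}{\big((1-\eta)\,\theta(a)\big)^{l}} .$$
*The upper bound is attained by every least-squares fit. In particular, if $\log n=o(l)$, then*
$$\lim_{l\to\infty}N^\star(\sigma a^l)^{1/l}=1/\theta(a).$$

*Proof.* For a unit vector $u$, the tensor $H=3\sigma a^lu^{\otimes l}$ is computed with one state. A learner with accuracy $\sigma a^l$ distinguishes it from $0$. By Lemma 3, for every $p\in(0,2]$,
$$\tfrac18<N\,h(H/\sigma)\le9N\,\big(\mathbb E|a\langle u,x\rangle|^p\big)^l .$$
Taking the infimum over $p$ and $u$ gives the lower bound.

If $N$ has the size stated in the upper bound, Proposition 1 gives
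$$h\big((\hat H-H)/\sigma\big)<c_0\big((1-\eta)\theta(a)\big)^l$$
with probability at least $2/3$. Theorem 1(b) then forces $\|\hat H-H\|<\sigma a^l$. $\square$

Taking $a=1$, the number of examples needed to reach the noise level is $\beta^le^{o(l)}$, where $\beta=1/\theta(1)$. The following table evaluates this base.

| Input distribution | $\min_u\mathbb E\lvert\langle u,x\rangle\rvert^p$ | $\beta$ |
|---|---|---|
| Uniform on the circle of radius $\sqrt2$ | $2^{p/2}\,\Gamma(\frac{p+1}2)/(\sqrt\pi\,\Gamma(\frac p2+1))$ | $\approx1.115$ |
| Uniform on the sphere of radius $\sqrt3$ in $\mathbb R^3$ | $3^{p/2}/(p+1)$ | $\approx1.160$ |
| Standard Gaussian, any $d$ | $2^{p/2}\,\Gamma(\frac{p+1}2)/\sqrt\pi$ | $\approx1.258$ |
| Uniform on $\{\pm1\}^d$, $d\ge2$ | between $1/2$ and $2^{p/2-1}$ | $2$ |
| Uniform one-hot, scaled by $\sqrt d$ | $d^{p/2-1}$ | $d$ |

For sign vectors, the upper estimate comes from $u=(e_1+e_2)/\sqrt2$. The lower one follows from the inequality $\mathbb E|\langle u,x\rangle|^p\ge\min\{2^{p/2-1},\mathbb E|g_1|^p\}$, valid for $0<p\le 2$ (Haagerup, 1981).

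The base $d$ in the sample size of LPR is thus optimal for one-hot inputs. For the Gaussian inputs of their theorem, it can be lowered to $1.258\ldots$ and no further. The exponential cost is then entirely due to noise. Indeed, a nonzero $T\in\mathcal D$ vanishes at a Gaussian input with probability zero. Applying (F2) to the sets $\{X:-T(X)^2\ge0\}$ shows that $CV$ exact examples determine $H$ with probability at least $2/3$.

### 4.3 Non-Asymptotic Rates for Gaussian Inputs

We now let $\mu$ be the standard Gaussian and determine the polynomial factors as well. The lower bound shows that the number of parameters *multiplies* the exponential term, whereas one might have expected the two costs to add.

We use two elementary inequalities:
$$\Psi_l(\kappa t)\le\kappa^2\Psi_l(t)\quad(\kappa\ge1),\qquad\Psi_{l-1}(t)\le2\Psi_l(t). \tag{4}$$
The second follows from $\min\{1,yz\}\ge\min\{1,y\}\min\{1,z\}$ and $\mathbb E\min\{1,g_1^2\}=1-\sqrt{2/(\pi e)}>1/2$.

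**Theorem 3.** *Let $n,d\ge2$, $r=\max\{1,\lfloor n/6\rfloor\}$ and $b=2\lceil\log_dr\rceil+1$. For all $l\ge\max\{2,b\}$ and all $\varepsilon,\sigma>0$,*
$$\frac{c\,dn^2}{\Psi_{l-b}(\varepsilon/\sigma)}\ \le\ N^\star(\varepsilon)\ \le\ \frac{C\,dn^2\log l}{\Psi_l(\varepsilon/\sigma)} .$$
*The two sides differ by a factor of at most $C2^b\log l$. This factor is at most $C\log l$ when $n\le6d$.*

*Proof.* The upper bound follows from Proposition 1, Theorem 1(a) and the monotonicity of $\Psi_l$. The comparison of the two sides follows from (4), with $b\le3$ when $n\le6d$.

For the lower bound, we first embed a linear space of dimension $D=dr^2\ge dn^2/144$ in $\mathcal H$. Let $k=\lceil\log_dr\rceil\le r-1$. Let $U$ be the first $r$ words of $[d]^k$ in lexicographic order, and let $U'$ be the set of their reversals. The number of distinct prefixes of words in $U$ is
$$\sum_{j=0}^k\lceil r/d^j\rceil\le2(r-1)+k+1\le3r-2 .$$

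Build a WFA with one state for each prefix of a word in $U$, and a separate state for each suffix of a word in $U'$. It has at most $6r-4\le n$ states. The empty prefix is initial and the empty suffix is final. The transitions are as follows.

- On letter $j$, a prefix $w$ moves with weight $1$ to $wj$, if $wj$ is a prefix.
- On letter $j$, a word $w\in U$ moves to each $v\in U'$ with a free weight $z_{wjv}$.
- On letter $j$, a suffix $jv$ moves to $v$ with weight $1$.
- On letter $1$, the empty suffix loops with weight $1$.

Its Hankel tensor $H_z$ has entry $z_{wjv}$ at the word $wjv1^{l-b}$ and is zero elsewhere. Thus $z\mapsto H_z$ is a linear isometry on $\mathbb R^D$, and
$$H_z(X)=G\,\langle z,Z\rangle,\qquad G=\prod_{t>b}(x_t)_1 .$$
Here $Z\in\mathbb R^D$ is a vector of monomials in $x_1,\dots,x_b$. It is independent of $G$, and $\mathbb E\|Z\|^2=D$. By projecting onto this linear space, we may assume that the learner outputs an estimate of $z$.

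Draw $z\sim\mathcal N(0,\tau^2I)$ with $\tau=20\varepsilon/\sqrt D$. Given the data, $z$ is Gaussian with covariance
$$\tau^2\Big(I+\sum_iv_iv_i^\top\Big)^{-1},\qquad v_i=\tau G_iZ_i/\sigma .$$
The matrix $\sum_iv_iv_i^\top$ has at most $S=\sum_i\min\{1,\|v_i\|^2\}$ eigenvalues larger than $1$. Indeed, the sum of the terms with $\|v_i\|\le1$ has no more such eigenvalues than its trace, and each remaining rank-one term adds at most one. By Jensen's inequality in $Z$ and (4),
$$\mathbb ES\le N\,\Psi_{l-b}(20\varepsilon/\sigma)\le400\,N\,\Psi_{l-b}(\varepsilon/\sigma).$$

Suppose that $N\le D/(3200\,\Psi_{l-b}(\varepsilon/\sigma))$. By Markov's inequality, $S\le D/2$ with probability at least $3/4$. In that case the posterior covariance has $m\ge D/2$ eigenvalues of size at least $\tau^2/2$. By Anderson's inequality, the posterior probability of any ball of radius $\varepsilon$ is then at most
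$$\Pr\big(\chi^2_m\le2\varepsilon^2/\tau^2\big)\le\Pr\big(\chi_m^2\le m/100\big)\le(e/100)^{m/2}<1/5 .$$
The success probability, averaged over $z$, is at most $1/4+1/5<2/3$. Hence the learner fails on some $H_z$. $\square$

The next corollary evaluates $\Psi_l$ in two regimes. The function $m(p)=\mathbb E|g_1|^p$ is strictly log-convex and equals $1$ at $p=0$ and $p=2$. It therefore has a unique minimizer $p_\star\in(0,2)$. We have
$$p_\star\approx0.866,\qquad\beta=1/m(p_\star)\approx1.258,\qquad\gamma:=\exp\mathbb E[g_1^2\log g_1^2]\approx2.074 .$$

**Corollary 1.** *Let $d\ge2$, $2\le n\le6d$ and $l\ge3$. Then $cR\le N^\star(\varepsilon)\le CR\log l$, where*
$$R=\begin{cases}dn^2\,\sqrt l\;\beta^l\,(\sigma/\varepsilon)^{p_\star}&\text{if }\ |\log(\varepsilon/\sigma)|\le\sqrt l,\\[3pt] dn^2\,(\sigma/\varepsilon)^2&\text{if }\ (\sigma/\varepsilon)^2\ge\gamma^l .\end{cases}$$
*The second formula becomes false if $\gamma$ is replaced by any smaller constant.*

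*Proof.* Let $t=\varepsilon/\sigma$ and $S_l=\sum_{j\le l}\log|g_j|$. Write $\mathbb E_p$ for the expectation when each $g_j$ is reweighted by $|g_j|^p/m(p)$. Then
$$\Psi_l(t)=t^p\,m(p)^l\,\mathbb E_p\,k_p(S_l+\log t),\qquad k_p(s)=e^{-ps}\min\{1,e^{2s}\}.$$

For $p=p_\star$, the variables $\log|g_j|$ have mean $(\log m)'(p_\star)=0$, finite variance, and a bounded, positive, continuous density. By the local limit theorem, the density of $S_l/\sqrt l$ converges uniformly to a centered Gaussian density (Petrov, 1975, Chapter VII). The density of $S_l$ is therefore at most $C/\sqrt l$ everywhere, and at least $c/\sqrt l$ on $[-\sqrt l-1,\sqrt l+1]$. The function $k_{p_\star}$ is integrable and is at least $e^{-2}$ on $[-1,1]$. Hence
$$\Psi_l(t)\asymp t^{p_\star}\beta^{-l}/\sqrt l\qquad\text{for }|\log t|\le\sqrt l . \tag{5}$$

For $p=2$, the mean of $S_l$ is $\frac l2\log\gamma$. Moreover $k_2\le1$, with equality on $(-\infty,0]$. The central limit theorem thus gives $\Psi_l(t)\asymp t^2$ when $t^2\le\gamma^{-l}$. Both formulas now follow from Theorem 3.

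Lastly, if $a^2>1/\gamma$, then $p\mapsto a^pm(p)$ has a positive derivative at $p=2$, so $\theta(a)<a^2$. By Theorem 2, $N^\star(\sigma a^l)$ exceeds $a^{-2l}$ by an exponential factor. $\square$

The usual rate $\sigma\sqrt{dn^2/N}$ thus starts only after about $2.074^l$ examples per parameter. Near the noise level, the error instead falls like $N^{-1/p_\star}\approx N^{-1.155}$.

The rank condition of LPR does not remove the lower bounds of Theorems 2 and 3. By their Proposition 1 and its proof, the networks satisfying it at any $L$ with $d^L\ge n$ are dense. The law of the sample is continuous in $H$ for the total variation distance. A learner with accuracy $\varepsilon$ on these networks therefore has accuracy $2\varepsilon$ on all of $\mathcal H$, which changes only the constants.

One may still hope to learn a network more cheaply from other lengths, or from its intermediate outputs. This fails in the worst case, even with a perfectly conditioned Hankel matrix.

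**Corollary 2.** *For each $n\ge3$, there is a function $f$, computed with $n$ states, with the following properties.*

1. *Its second moment is $1$ at length $n-1$ and $0$ at every other length.*
2. *Its Hankel matrix has $n$ nonzero singular values, all equal to $1$.*
3. *Distinguishing $f$ from $-f$ with probability $2/3$ under unit noise requires $c\sqrt n\,\beta^n$ Gaussian sequences. This holds even if the learner chooses their lengths and sees a noisy output at every step.*

*Proof.* Take the WFA consisting of a single path, which gives weight $1$ to the word $1^{n-1}$ and weight $0$ to all other words. The nonzero part of its Hankel matrix is an $n\times n$ permutation matrix.

In each sequence, only the output at step $n-1$ depends on the target, and the learner can simulate the others. Adding $f$ to the labels turns the two targets into $2f$ and $0$. Lemma 3 gives $N\Psi_{n-1}(2)>1/8$, and (5) concludes the proof. $\square$

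## 5 Recovering Hankel Tensors from Chosen Inputs

LPR point out that linear 2-RNN are learnable from exact queries. In this section, we consider noisy membership queries: the learner chooses each sequence adaptively and receives its output with $\mathcal N(0,\sigma^2)$ noise. Some bound on the inputs is needed, since scaling them up would suppress the noise. We require $\|x_t\|^2\le d$, which is the mean squared norm of an isotropic input.

Let $\theta_d$ denote the function (1) for the uniform distribution on the sphere of radius $\sqrt d$:
$$\theta_d(a)=\inf_{0<p\le2}\ a^p\,d^{p/2}\,\frac{\Gamma(d/2)\,\Gamma((p+1)/2)}{\sqrt\pi\;\Gamma((d+p)/2)} .$$
For $d\ge2$ we have $\theta_d(1)<1$, by the strict Jensen inequality at $p=1$.

**Theorem 4.** *If $n\ge l+1$, every adaptive learner with accuracy $\sigma a^l$ and success probability $2/3$ on $\mathcal H$ needs at least $\theta_d(a)^{-l}/72$ queries. For fixed $d$ and $a$, if moreover $\log n=o(l)$, the optimal number of queries is $\theta_d(a)^{-l}e^{o(l)}$. It is attained by independent uniform inputs on the sphere.*

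*Proof.* For unit vectors $u_1,\dots,u_l$, the tensor $H_u=3\sigma a^l\,u_1\otimes\cdots\otimes u_l$ is computed by a path with $l+1$ states. By Lemma 3, for every choice of these vectors and every $p\in(0,2]$,
$$\frac18<9\,\mathbb E_0\sum_{i=1}^N\prod_{t=1}^l|a\langle u_t,x_{i,t}\rangle|^p .$$
Average this inequality over independent uniform $u_1,\dots,u_l$. Under the target $0$, the queries do not depend on these vectors. Since $\|x_{i,t}\|^2\le d$, the average of each factor is at most the expression inside the infimum defining $\theta_d(a)$. Optimizing over $p$ gives $1/8\le9N\theta_d(a)^l$. The upper bound is Theorem 2. $\square$

Unlike Theorem 2, this lower bound uses many states. The next proposition shows that this is unavoidable: for small networks, inputs which are correlated across time remove the exponential cost. The sampling distribution is a mixture of squared functions, as in optimal sampling for least squares (Cohen and Migliorati, 2017).

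**Proposition 2.** *For all $n$, $d$ and $l\ge2$, there is a distribution $\nu$ on sequences with $\|x_t\|^2=d$ such that*
$$l^{\,Cdn^2}\max\{1,\sigma^2/\varepsilon^2\}$$
*independent examples from $\nu$ suffice for every least-squares fit to have error at most $\varepsilon$, with probability at least $2/3$.*

*Proof.* By Lemma 2, the unit tensors of $\mathcal D$ contain a $1/4$-net $T_1,\dots,T_M$ with $M\le l^{Cdn^2}$. Let $\nu_j$ have density $T_j(X)^2$ with respect to independent uniform inputs on the sphere, and let $\nu$ be the average of the $\nu_j$.

Take a unit tensor $T\in\mathcal D$ and an index $j$ with $\|T-T_j\|\le1/4$. From the form of the density,
$$\nu_j\big(|T_j|<\tfrac12\big)\le\tfrac14,\qquad\nu_j\big(|T-T_j|>\tfrac12|T_j|\big)\le4\|T-T_j\|^2\le\tfrac14 .$$
Hence $\nu(|T|\ge1/4)\ge1/(2M)$. Every $E\in\mathcal D$ with $\|E\|>\varepsilon$ therefore satisfies
$$\mathbb E_\nu\min\{1,E(X)^2/\sigma^2\}\ge\frac{1}{2M}\min\Big\{1,\frac{\varepsilon^2}{16\sigma^2}\Big\}.$$
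For the stated sample size, Proposition 1 excludes such an error. $\square$

## 6 Conclusion and Future Directions

We determined the exponential rate at which Hankel tensors can be recovered from noisy rank-one measurements, for every isotropic input distribution and any subexponential number of states. For Gaussian inputs and $n=O(d)$, we obtained the full sample complexity up to a factor $\log l$. Low rank least squares achieves these rates, which supports the estimators proposed by LPR. The lower bounds show that no estimator can make the noisy guarantee polynomial.

Several questions remain open. When $n$ is exponential in $l$, the factor $2^b$ in Theorem 3 is exponential as well, and our bounds do not determine the exponent. For chosen inputs and fixed $d$, the cost of reaching the noise level is subexponential when $n=o(\sqrt{l/\log l})$ and has the full exponent when $n>l$; we do not know where the transition occurs. Lastly, it would be useful to find conditions under which ALS or hard thresholding reaches a least-squares fit at these sample sizes.
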